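# A sharp three-halves law for the overshoot certified by quadratic Lyapunov–Krasovskii functionals in single-delay systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential estimate consists of a decay rate and an overshoot constant. For linear systems with a discrete and a uniformly distributed delay of the same constant length, we determine how much quadratic Lyapunov–Krasovskii functionals can lose in the overshoot. At a prescribed rate, let $\beta$ be the true overshoot in the standard exponentially weighted $L^2$ state norm, and let $\gamma$ be the best one certified by a quadratic functional. We prove that $\beta\le\gamma\le C\beta^{3/2}$, where $C$ depends only on the dimension. For norms with arbitrary matrix weights, and for a class that includes neutral systems, we prove $\gamma\le C\beta^2$. Six-dimensional examples show that both exponents are optimal. For retarded systems and rates below the critical one, linear matrix inequalities based on weighted integral inequalities of sufficiently high order achieve these bounds.

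## I. Introduction

An estimate $\|x_t\|\le\beta e^{-\sigma t}\|x_0\|$ describes both the eventual decay of a time-delay system and the size of its transient. Such estimates are usually derived from a quadratic Lyapunov–Krasovskii functional (LKF) [2], [3], often by solving linear matrix inequalities (LMIs). Hien and Trinh [1] improved this method with exponentially weighted integral inequalities and proposed extending them to higher order; see also [4], [5]. The rate is now well understood for one discrete delay. The Bessel–Legendre LMIs are eventually feasible for every stable system [6], so after rescaling they certify every rate below the true one.

Much less is known about the overshoot. As pointed out in [1], an estimate at rate $\sigma$ expresses the *boundedness* of $e^{\sigma t}x(t)$. This raises the question of how large a bound a quadratic functional must report when the true bound is $\beta$.

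For ordinary differential equations, the conservatism of such bounds was posed as a problem in [8]. In fixed dimension they lose only a constant factor, by the circle of ideas around the Kreiss matrix theorem [7], and sharp results were recently obtained in [9]. For general bounded semigroups on a Hilbert space, a coercive quadratic functional need not exist at all [10]. For delay systems, transient bounds were derived from functionals in [3], [11] and from pseudospectra in [12], and dissipative inner products were constructed in [13]. To our knowledge, these works do not compare the best quadratic certificate with the true overshoot uniformly in the coefficients and the delay.

In this paper we settle that comparison for the constant-delay systems of [1], in weighted $L^2$ state norms. Let $\gamma$ be the best overshoot certified by a quadratic LKF.

- In the standard norm, $\gamma\le C\beta^{3/2}$ (Theorem 2).
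- With arbitrary matrix weights, and for coupled differential-difference systems with one delay, $\gamma\le C\beta^2$ (Theorem 1).
- For the retarded systems of [1] and subcritical rates, LMIs of finite order achieve $\gamma$ up to an absolute factor (Theorem 3).
- Neither exponent can be lowered (Examples 1 and 2).

The constant $C$ depends only on the dimensions. It is independent of the coefficients, the delay, the weights and the rate, and the critical rate is allowed in Theorems 1 and 2. The examples show that a delay creates an unbounded relative loss in fixed dimension, which no improvement of integral inequalities can remove. The main tool for the upper bounds is a new maximal inequality for rational functions of $s$ and $e^{-s}$.

Section II contains definitions and auxiliary lemmas. The new inequalities are proved in Section III and applied in Section IV. Section V gives the extremal examples.

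## II. Preliminaries

Consider the system
$$\dot x(t)=A_0x(t)+A_1x(t-h)+A_2\int_{t-h}^t x(\tau)\,d\tau,\qquad x(t)\in\mathbb C^n,\quad h>0.\tag{1}$$
Fix $\sigma\ge0$ and matrices $P,Q>0$. The state $\zeta=(x,\varphi)$, where $\varphi(\theta)=x(t+\theta)$, is measured by
$$\|\zeta\|^2=x^*Px+\int_{-h}^0e^{2\sigma\theta}\varphi(\theta)^*Q\varphi(\theta)\,d\theta.\tag{2}$$
We call this norm *standard* if $P=I$ and $Q=qI$ for some $q>0$.

We also consider, for an arbitrary constant matrix $M$, the coupled system
$$\begin{bmatrix}\dot x(t)\\ y(t)\end{bmatrix}=M\,\mathrm{col}\Big\{x(t),\ y(t-h),\ \int_{t-h}^ty(\tau)\,d\tau\Big\},\qquad x\in\mathbb C^n,\ y\in\mathbb C^m,\tag{3}$$
with squared norm $|x(t)|^2+\int_{-h}^0e^{2\sigma\theta}|y(t+\theta)|^2d\theta$. In the variables $P^{1/2}x$ and $y=Q^{1/2}x$, system (1) with norm (2) has this form. So do neutral equations and, after enlarging $y$, equations with commensurate delays.

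Let $H$ be the Hilbert space of states, and let $T(t)$ be $e^{\sigma t}$ times the solution operator. The *true overshoot* is
$$\beta=\sup_{t\ge0}\|T(t)\|\in[1,\infty].$$
The *certified overshoot* $\gamma$ is the infimum of the numbers $c$ for which some Hermitian form $V$ on $H$ satisfies
$$\|\zeta\|^2\le V(\zeta)\le c^2\|\zeta\|^2,\qquad V(T(t)\zeta)\le V(\zeta)\quad(t\ge0).\tag{4}$$
The second condition is the integrated form of $\dot V+2\sigma V\le0$. Clearly $\beta\le\gamma$. For real data, $V$ can be made real by averaging it with its conjugate.

**Remark 1.** Since $\|\zeta\|^2\le(\|P\|+h\|Q\|)\|\varphi\|_\infty^2$ for continuous histories, (4) also gives an estimate in the supremum norm. In that norm, however, no uniform comparison is possible. Solutions of $\dot x=-2x+x(t-h)$ satisfy $|x(t)|\le\|\varphi\|_\infty$. Take $\lfloor h\rfloor$ disjoint translates $\varphi_j$ of a fixed bump. Each generates a solution reaching a fixed level $c_0>0$, so a nonincreasing quadratic $V\ge|x|^2$ has $V(\varphi_j)\ge c_0^2$. Averaging over signs gives $V(\sum\pm\varphi_j)\ge c_0^2\lfloor h\rfloor$ for some choice of signs.

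**Notation.** We write $s=a+i\omega$, and a hat denotes the Laplace transform. The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $n,m$, and $X\approx Y$ means $X\lesssim Y\lesssim X$.

For an operator function $\Phi$ on $[0,\infty)$, let $\|\Phi\|_F$ be the infimum of $\|O\|\|B\|$ over all factorizations $\Phi(t)=OU(t)B$, where $U$ is a contraction semigroup on a Hilbert space. Direct sums show that $\|\cdot\|_F$ is subadditive. The next lemma follows an idea of Holbrook [14].

**Lemma 1.** $\gamma\le\|T\|_F$.

*Proof.* Let $T(t)=OU(t)B$. Let $\mathcal N$ be the closure of the set of finite sums $\sum U(t_j)B\zeta_j$ with $\sum T(t_j)\zeta_j=0$. This subspace is $U$-invariant and is annihilated by $O$. Put $V(\zeta)=\|O\|^2\operatorname{dist}(B\zeta,\mathcal N)^2$. Since $OB=I$, the bounds in (4) hold with $c=\|O\|\|B\|$. Monotonicity follows from $BT(t)\zeta-U(t)B\zeta\in\mathcal N$. ∎

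For a scalar function $f$, let $\|f\|_M$ be the infimum of the total variations of measures $\mu$ on $\{\operatorname{Re}\lambda\le0\}$ such that $f(t)=\int e^{\lambda t}d\mu(\lambda)$ for $t\ge0$. We use four standard facts:

- The norm $\|\cdot\|_M$ is submultiplicative, by convolution.
- The measure can be moved to the imaginary axis without increasing its variation, by the Poisson kernel.
- $\|f\|_M\lesssim\|f\|_{W^{1,2}(0,\infty)}$, by even extension and Plancherel's theorem.
- $\|fB\|_F\le\|f\|_M\|B\|$ for a constant operator $B$.

**Lemma 2.** Let $\Omega$ be a disc or rectangle of diameter $\lesssim1$ that meets the imaginary axis, and let $c\approx1$. Let $r$ be meromorphic in the $c$-neighbourhood of $\Omega$. Suppose $|r|\lesssim1$ within distance $c$ of $\partial\Omega$, and $|r|\lesssim1/a$ in $\Omega\cap\{a>0\}$. Then the sum $r_\Omega$ of the principal parts of $r$ in $\Omega$ satisfies $|r_\Omega|\lesssim1$ on $\partial\Omega$ and $|r_\Omega|\lesssim1/a$ for all $a>0$.

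*Proof.* On $\overline\Omega$, the function $r-r_\Omega$ is the Cauchy integral of $r$ over the boundary of the $c/2$-neighbourhood of $\Omega$. Hence it is $\lesssim1$, which proves the claims on $\overline\Omega$. Outside $\Omega$, apply the maximum principle to $(s-s_0)r_\Omega(s)$, with $s_0\in\Omega$ purely imaginary. ∎

The following is a form of the finite-dimensional Kreiss theorem; compare [7], [15]. We include a proof because we need the location of the measure.

**Lemma 3.** Let $r$ be strictly proper and rational, of degree $N\lesssim1$, with $|r|\le1/a$ for $a>0$. Then
$$r(s)=\int\frac{d\mu(\lambda)}{s-\lambda}\quad(a>0),\qquad\|\mu\|\lesssim1.$$
Every point in the support of $\mu$ lies in the closed left half-plane, within distance $C|\operatorname{Re}\lambda_0|$ of some pole $\lambda_0$.

*Proof.* We use induction on $N$. Let $\lambda_0$ be a rightmost pole. If it is on the imaginary axis, it is simple, with residue of modulus at most one, and we subtract it.

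Otherwise a substitution $r\mapsto\ell\,r(i\omega_0+\ell s)$, $\ell>0$, reduces to $\lambda_0=-1$. One of the annuli $4^k<|s|<4^{k+1}$, $0\le k<N$, contains no pole. Let $\Omega=\{|s|<2\cdot4^k\}$. Within distance $1/2$ of $\partial\Omega$, the modulus of the denominator varies by a factor $\lesssim1$, and the numerator is controlled by its values on a positive real segment of this set. So $|r|\lesssim1$ there. By Lemma 2, induction applies to a constant multiple of $r-r_\Omega$.

The poles of $r_\Omega$ lie in $\{|s|\le4^k,\ a\le-1\}$, and $|r_\Omega|\lesssim1$ on $\partial\Omega$. With a monic denominator, its numerator therefore has coefficients $\lesssim1$. Cauchy's formula on the boundary of $\Omega\cap\{a<-1/2\}$ gives its measure. ∎

Lemmas 1 and 3, applied to the entries of the resolvent, give $\gamma\lesssim\beta$ for ordinary differential equations. We also need a finite-time version. From now on, $\chi(t)=\max\{1-2t,0\}$.

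**Lemma 4.** If $f$ solves a homogeneous linear differential equation with constant coefficients of order $N\lesssim1$, then $\|\chi f\|_M\lesssim\sup_{[0,1]}|f|$.

*Proof.* Assume that the supremum is one. Choose $L\in\{0,\dots,N\}$ so that no exponent of $f$ has real part in $(L,L+1)$. Split $f=f_-+f_+$ according to the exponents on the left and on the right of this strip. Let $S$ be the forward shift by $\delta=1/(2N)$, and put
$$p_-(z)=\prod_{\operatorname{Re}\lambda\le L}(z-e^{\lambda\delta}),\qquad p_+(z)=\prod_{\operatorname{Re}\lambda\ge L+1}(1-e^{-\lambda\delta}z).$$
Then $p_\pm(S)f_\pm=0$. These pairs lie in a compact family of coprime pairs with $p_-$ monic. Hence the inverse $p$ of $p_+$ modulo $p_-$ has coefficients $\lesssim1$. Since $f_-=p(S)p_+(S)f$, we get $|f_\pm|\lesssim1$ on $[0,1/2]$.

The two recurrences $p_\pm(S)f_\pm=0$ now show that $e^{-Ct}f_-(t)$ and $e^{-Ct}f_+(1/2-t)$ are $\lesssim1$ for all $t\ge0$. By Lemma 3, both agree on $t\ge0$ with Fourier transforms of measures of variation $\lesssim1$. Reflect the second function about $t=1/4$, and multiply the two by $\chi(t)e^{Ct}$ and $\chi(t)e^{C(1/2-t)}$, respectively. ∎

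## III. New inequalities for rational functions of $s$ and $e^{-s}$

Let $\mathcal R$ be the class of quotients of polynomials in $s$ and $e^{-s}$, of degrees $\lesssim1$, that are holomorphic for $a>0$. For $\xi\in\Lambda=2\pi\mathbb Z$, put
$$B_\xi=\{0<a\le2,\ |\omega-\xi|\le8\},$$
$$r^\sharp(\xi)=\sup_{B_\xi}a|r(s)|,\qquad r^\flat(\xi)=\sup_{B_\xi}a|r(s)-r(1+i\xi)|.$$
Note that $r^\flat\le3r^\sharp$.

Call a sequence on $\Lambda$ *tame* if, apart from $\lesssim1$ exceptional terms, it is given by a rational function of degree $\lesssim1$. If $r\in\mathcal R$, then $r(1+i\xi)$ is tame. Indeed, $e^{-s}=e^{-1}$ at these points. In lowest terms, the denominator cannot vanish identically under this substitution, since $r$ would then have poles on $a=1$.

**Lemma 5.** Let $r\in\mathcal R$ with $r^\sharp$ finite. There are measures $\mu_\xi$ and arcs $\mathcal C_\xi$ of length $\lesssim1$, all located in $\{a\le0,\ |s-i\xi|\le C\}$, such that
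$$\|\mu_\xi\|\lesssim r^\flat(\xi),\qquad |r|\lesssim r^\sharp(\xi)\ \text{ and }\ |r'|\lesssim r^\flat(\xi)\ \text{ on }\mathcal C_\xi.$$
They have the following property. Let $G$ be entire, and put $G^\circ(\xi)=\sup_{|s-i\xi|\le C+1}|G|$. Then
$$\frac1{2\pi i}\int_{a=1}Gr\,ds=\sum_\xi\Big(\int G\,d\mu_\xi+\frac1{2\pi i}\int_{\mathcal C_\xi}Gr\,ds\Big)\tag{5}$$
if $\sum r^\sharp G^\circ<\infty$, and
$$\frac1{2\pi i}\int_{a=1}Gr'\,ds=\sum_\xi\Big(-\int G'\,d\mu_\xi+\frac1{2\pi i}\int_{\mathcal C_\xi}Gr'\,ds\Big)\tag{6}$$
if $\sum r^\flat G^\circ<\infty$.

*Proof.* The numerator and the denominator $D$ of $r$ belong to a fixed finite-dimensional, translation-invariant space $\mathcal P$ of entire functions. By compactness of its unit sphere and Hurwitz's theorem, $D$ has $\lesssim1$ zeros in each disc of radius 20. For the same reason, if $s_0$ is at distance $\gtrsim1$ from all zeros, then $|D(s_0)|\gtrsim\sup_{|s-s_0|\le20}|D|$.

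Choose $\omega_\xi\in[\xi,\xi+1]$ and $\delta_\xi\in[1,2]$ so that the left and horizontal sides of
$$\Pi_\xi=\{-\delta_\xi<a<1,\ \omega_\xi<\omega<\omega_{\xi+2\pi}\}$$
are at distance $\gtrsim1$ from the zeros of $D$.

The function $(r-r(1+i\xi))D$ belongs to $\mathcal P$. By equivalence of norms, its size near $\Pi_\xi$ is controlled by its size on $|s-1-i\xi|\le1/2$. Therefore $|r-r(1+i\xi)|\lesssim r^\flat(\xi)$ in a neighbourhood of fixed width of these three sides. Near the right side this holds by definition. Cauchy's estimate gives $|r'|\lesssim r^\flat(\xi)$ on $\partial\Pi_\xi$.

By Lemmas 2 and 3, the sum of the principal parts of $r$ in $\Pi_\xi$ is the Cauchy transform of a measure $\mu_\xi$ with the stated size and support. The equality continues analytically to large $|s|$. Hence the residues of $Gr$ in $\Pi_\xi$ sum to $\int G\,d\mu_\xi$, and those of $Gr'$ sum to $-\int G'd\mu_\xi$.

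Add the residue formulas for all rectangles. The shared horizontal segments cancel, and the outermost ones contribute terms tending to zero by summability. The remaining boundary parts in $a\le-1$ form the arcs $\mathcal C_\xi$. ∎

The next inequality is the key step. An overshoot bound controls a frequency integral at each *fixed* $a$, whereas $r^\sharp$ selects a different $a$ at each frequency. Against tame sequences, this selection costs only a constant.

**Lemma 6.** Let $r\in\mathcal R$ satisfy
$$a\int_{\mathbb R}|r(a+i\omega)|^2d\omega\le1\qquad(0<a\le3).\tag{7}$$
Then $\sum_\xi|r(1+i\xi)|^2\lesssim1$. Moreover, for every tame sequence $\rho$ and every interval $J\subseteq\mathbb R$,
$$\sum_{\xi\in\Lambda\cap J}r^\sharp(\xi)|\rho(\xi)|\lesssim\Big(\sum_{\xi\in\Lambda\cap J}|\rho(\xi)|^2\Big)^{1/2}.\tag{8}$$

We use two facts about globally subanalytic functions, that is, functions definable from polynomials and analytic functions restricted to compact boxes. First, a subanalytic family of nonempty sets has a subanalytic selection [16]. Second, the preparation theorem of Parusiński and Lion–Rolin holds [17], [18]: if $f(v,\xi)$ is globally subanalytic on $\mathbb R^k\times\mathbb R$, this space is covered by finitely many sets, on each of which
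$$f(v,\xi)=c(v)\,|\xi-\theta(v)|^p\,U(v,\xi),\qquad p\in\mathbb Q,\quad\tfrac12<U<2.\tag{9}$$

*Proof.* Suppose points $s_\xi\in B_\xi$, for $\xi$ in a subset of $\Lambda$, have real parts $\approx a_0$. The discs with centres $s_\xi$ and radii $\operatorname{Re}s_\xi/2$ have overlap $\lesssim1$. Subharmonicity and (7) give
$$\sum(\operatorname{Re}s_\xi)^2|r(s_\xi)|^2\lesssim\int_{a\approx a_0}\frac{da}a\lesssim1.\tag{10}$$
This proves the first assertion and shows that $r^\sharp\lesssim1$.

Write $r(s)=\varrho_v(s,e^{-s})$, where $v$ lists the real and imaginary parts of the coefficients. Consider
$$(v,\xi,w)\longmapsto\operatorname{Re}w\;|\varrho_v(i\xi+w,e^{-w})|,\qquad\xi\in\mathbb R,\quad w\in B_0,$$
with value zero where the denominator vanishes. This function is globally subanalytic, since $w$ is bounded. For $\xi\in\Lambda$, its supremum over $w$ is $r^\sharp(\xi)$. Select $w(v,\xi)$ attaining at least half the supremum, with $w=1$ where the supremum is infinite, and apply (9) to $\operatorname{Re}w$. The number of sets and the exponents depend only on the degree bound.

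Thus $\Lambda$ is covered by $\lesssim1$ sets $S$, each with a centre $\theta$, such that $\operatorname{Re}w$ varies by a factor $\lesssim1$ on each dyadic block of $S$ about $\theta$. Fix one such set. The points with $|\xi-\theta|<8$ are harmless because $r^\sharp\lesssim1$. The two sides of $\theta$ are treated alike, so consider
$$I_k=\{\xi\in\Lambda\cap J:\ 2^k\le\xi-\theta<2^{k+1}\},\qquad e_k=\|\rho\|_{\ell^2(I_k)},\qquad k\ge3.$$
By (10), $\|r^\sharp\|_{\ell^2(I_k\cap S)}\lesssim1$. By the Cauchy–Schwarz inequality, it remains to prove $\sum_ke_k\lesssim\sup_ke_k$.

Discard $k$ if a zero, pole or exceptional point of $\rho$, or an endpoint of $J$, lies at a distance from $\theta$ in $[2^{k-1},2^{k+2}]$. (If the rational function vanishes identically, ignore its zeros.) This discards $\lesssim1$ indices and leaves $\lesssim1$ runs of consecutive indices.

On each run, either all $I_k$ are empty, or each has $\approx2^k$ points and $|\rho(\xi)|\approx c|\xi-\theta|^j$ for a fixed *integer* $j$. In the latter case $e_k\approx c\,2^{k(j+1/2)}$. Since $|j+1/2|\ge1/2$, the sum over the run is geometric and is controlled by its largest term. ∎

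## IV. Exponential estimates for time-delay systems

### A. Coupled systems and general weights

**Theorem 1.** For every system (3) and every $\sigma\ge0$,
$$\beta\le\gamma\le C_{n,m}\,\beta^2.$$
In particular, this holds for (1) in every norm (2), with a constant depending only on $n$.

*Proof.* Assume $\beta<\infty$. We estimate $\|T\|_F$ in four steps.

*Step 1: a finite transfer matrix.* Rescale time so that $h=1$, multiplying $y$ by $\sqrt h$ and $\sigma$ by $h$. Then replace $x(t),y(t)$ by $e^{\sigma t}x(t),e^{\sigma t}y(t)$. Under these isometries, $T$ becomes the solution semigroup on $H=\mathbb C^n\oplus L^2(-1,0;\mathbb C^m)$ of
$$\mathrm{col}\{\dot x,y\}=M'\mathrm{col}\{x,u,w\},\qquad u(t)=y(t-1),\qquad w(t)=\int_0^1e^{-\sigma\tau}u(t+\tau)\,d\tau.$$
Identify the initial history with $\psi=u|_{(0,1)}$. Then
$$\hat u=e^{-s}\hat y+\hat\psi,\qquad\dot w=\sigma w+e^{-\sigma}y-u,\qquad w(0)=\hat\psi(\sigma).\tag{11}$$

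Split $H=H_0\oplus H_1$. The space $H_0$ consists of the states with $\psi\in e^{-\sigma t}\mathbb C^m$, and we fix an orthonormal basis of it. Its complement $H_1$ is given by $x(0)=0$ and $\hat\psi(\sigma)=0$. On $H_1$ put
$$\psi_1(t)=\psi(t)-(2\sigma+1)\int_t^1e^{\sigma(t-\tau)}\psi(\tau)\,d\tau,\qquad\text{so that}\qquad\hat\psi_1(s)=\frac{s+\sigma+1}{s-\sigma}\hat\psi(s).$$
This map has norm at most 4. Its range consists of the functions orthogonal to $e^{(\sigma+1)t}\mathbb C^m$. Its inverse is $\psi=\psi_1-(2\sigma+1)e^{-(\sigma+1)t}*\psi_1$, of norm at most 3.

For $\zeta=\zeta_0+\zeta_1$, define $\Xi(s)\zeta=(\zeta_0,\hat\psi_1(s))$, with $\psi_1$ computed from $\zeta_1$. For $a>0$ and $\lambda\ge1$, Chebyshev's integral inequality bounds the squared cosine of the angle between $e^{-\bar st}$ and $e^{\lambda t}$ in $L^2(0,1)$ by
$$\|e^{\lambda t}\|_1^2\big/\|e^{\lambda t}\|_2^2=(2/\lambda)\tanh(\lambda/2)\le2\tanh(1/2)<1.$$
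Hence $\Xi(s)$ is onto for $a>0$. For $0<a\le3$, both $\Xi(s)$ and a right inverse have norm $\lesssim1$.

Let $Y(s)\zeta=(\hat x(s),\hat y(s))$. By (11) and Cramer's rule,
$$Y(s)=Z(s)\Xi(s),$$
where $Z$ is a finite matrix, rational in $s$ and $e^{-s}$ with degrees $\lesssim1$. Since $Y$ is holomorphic and $\Xi$ is onto for $a>0$, the entries of $Z$ belong to $\mathcal R$. Call the rows belonging to $x$ and the columns belonging to $H_0$ *finite*.

Let $T_0(t)$ set $x$ to zero and shift the history, filling it with zeros. Then $\|T_0\|_F\le1$. The Laplace transforms $R$ of $T$ and $R_0$ of $T_0$ satisfy
$$R=R_0+\Gamma Z\Xi,\qquad\Gamma(s)(x,y)=(x,\ e^{s\theta}y).\tag{12}$$
Compressing by the orthogonal projections associated with the rows and columns, we get $T-T_0=\sum\Phi_{kl}$. Each $\Phi_{kl}$ is bounded and strongly continuous, and has transform $\Gamma_kZ_{kl}\Xi_l$.

*Step 2: bounds on the entries.* The definition of $\beta$ and Plancherel's theorem give, for $0<a\le3$ and unit vectors $\zeta,\eta$,
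$$\|R(s)\|+\|Y(s)\|\lesssim\frac\beta a,\qquad a\int_{\mathbb R}\big(|Y(s)\zeta|^2+\|R(s)^*\eta\|^2\big)d\omega\lesssim\beta^2.\tag{13}$$
The semigroup property gives the resolvent identity for $R$, and also
$$Y(s)-Y(s')=(s'-s)Y(s)R(s').\tag{14}$$

By (13), every entry $r$ of $Z$ has $r^\sharp\lesssim\beta$. A finite column is $Z_l=Y\zeta$ for a unit vector $\zeta\in H_0$. A finite row satisfies $|Z^k(s)|\approx\|R(s)^*\eta\|$ for a unit vector $\eta\in\mathbb C^n$. So every entry of a finite row or column, divided by $C\beta$, satisfies (7).

Let $N_l(\xi)$ and $N^k(\xi)$ be the largest $r^\sharp(\xi)$ in the finite column $l$ and the finite row $k$, respectively. For the column, put
$$b(\xi)=|Z_l(1+i\xi)|,\qquad b_0(\xi)=\|R_0(1+i\xi)\zeta\|.$$
Then $\|b\|_{\ell^2}\lesssim\beta$ by Lemma 6, and $\|b_0\|_{\ell^2}\lesssim1$ by Parseval's identity. By (12), $\|R(1+i\xi)\zeta\|\lesssim b+b_0$.

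Now (13) and (14) give $N_l\lesssim\beta(b+b_0)$, so $N_l\in\ell^2$. Applying (8) to the tame components of $Z_l(1+i\xi)$, we obtain
$$\|N_l\|_{\ell^2}^2\lesssim\beta\sum N_lb+\beta\sum N_lb_0\lesssim\beta^3+\beta\|N_l\|_{\ell^2}.$$
For a finite row, the resolvent identity gives $N^k\lesssim\beta|Z^k(1+i\xi)|$, and the same argument applies. Therefore
$$\|N_l\|_{\ell^2}+\|N^k\|_{\ell^2}\lesssim\beta^{3/2}.\tag{15}$$

*Step 3: entries whose row or column is not finite.* Let $r=Z_{kl}$. For $\zeta,\eta\in H$, put $G_1(s)=\Xi_l(s)\zeta$ and $G_2(s)=\langle\Gamma_k(s),\eta\rangle$. For a finite index, the corresponding function is constant. Otherwise it is the Laplace transform of a function in $L^2(0,1)$. In that case subharmonicity and Plancherel's theorem give $\|G_1^\circ\|_{\ell^2}\lesssim\|\zeta\|$ or $\|G_2^\circ\|_{\ell^2}\lesssim\|\eta\|$, respectively.

By Step 2, $\sum r^\sharp G_1^\circ G_2^\circ<\infty$. Laplace inversion and (5) give
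$$\langle\Phi_{kl}(t)\zeta,\eta\rangle=\sum_\xi\int e^{\lambda t}G_1(\lambda)G_2(\lambda)\,d\nu_\xi(\lambda),\qquad\|\nu_\xi\|\lesssim r^\sharp(\xi),$$
where the measures do not depend on $\zeta,\eta,t$.

This is a factorization through multiplication by $e^{\lambda t}$ on $\bigoplus_\xi L^2(|\nu_\xi|/\|\nu_\xi\|)$, with zero measures omitted. The weights $\|\nu_\xi\|$ can be attached to either factor. If neither index is finite, we get $\|\Phi_{kl}\|_F\lesssim\sup r^\sharp\lesssim\beta$. If exactly one is finite, attach the weights to the constant factor. Then (15) gives $\|\Phi_{kl}\|_F\lesssim\|r^\sharp\|_{\ell^2}\lesssim\beta^{3/2}$.

*Step 4: entries whose row and column are finite.* Here $\Phi_{kl}$ is a rank-one operator of norm one, multiplied by a scalar function $f$. This function is a component of $x(t)$ for a unit initial state in $H_0$, and $\hat f=r=Z_{kl}$.

By (11), on $[0,1]$ the function $f$ solves a homogeneous equation with constant coefficients of order at most $n+m+1$. Lemma 4 gives $\|\chi f\|_M\lesssim\beta$.

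Next, (14) gives
$$r^\flat\lesssim N^k\,(b+b_0).\tag{16}$$
Hence $\sum r^\flat\lesssim\beta^2$, by (8) and (15). Since $tf(t)$ has transform $-r'$, formula (6) yields
$$f(t)=\sum_\xi\int e^{\lambda t}d\mu_\xi-\frac1{2\pi it}\sum_\xi\int_{\mathcal C_\xi}e^{st}r'(s)\,ds\qquad(t>0).$$
Both $1-\chi(t)$ and $(1-\chi(t))/t=\min\{2,1/t\}$ have $M$-norm $\lesssim1$. Thus $\|(1-\chi)f\|_M\lesssim\sum r^\flat$.

Collecting all terms and applying Lemma 1, we obtain
$$\gamma\lesssim\beta^{3/2}+\max_{k,l\text{ finite}}\ \sum_\xi Z_{kl}^\flat(\xi)\lesssim\beta^2.\tag{17}$$
∎

**Remark 2.** No spectral gap was used. Thus an estimate at rate $\sigma$ holds exactly when a functional (4) exists, even for neutral systems with infinitely many roots on the line $\operatorname{Re}s=-\sigma$.

### B. Systems with discrete and distributed delays in the standard norm

**Theorem 2.** For every system (1), every $\sigma\ge0$ and every standard norm,
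$$\beta\le\gamma\le C_n\,\beta^{3/2}.$$

*Proof.* Keep the notation of Step 4. By (17), it suffices to prove $\sum r^\flat\lesssim\beta^{3/2}$. After the normalization, with $q$ replaced by $qh$, we have $y(t)=\sqrt q\,x(t)$ for $t\ge0$. Put $\bar q=1+q$. Then
$$r^\flat\lesssim N_l/\sqrt{\bar q},\qquad b(\xi)=\sqrt{\bar q}\,|\hat x(1+i\xi)|.\tag{18}$$

Each component $\rho$ of $\hat x(1+i\xi)$ is tame. Let $\Omega\subset\mathbb R$ consist of $0$, the exceptional points, and the real parts of the zeros and poles of the nonzero rational functions involved. It has $\lesssim1$ elements. Put $d(\xi)=1+\operatorname{dist}(\xi,\Omega)$. We claim that
$$|\rho(\xi)|\lesssim\beta/d(\xi).\tag{19}$$

Indeed, $\rho$ is the sequence of Fourier coefficients on $[0,1]$ of a component of $\sum_{j\ge0}e^{-(t+j)}x(t+j)$. This function is bounded by $2\beta$. Testing it against a modulated Fejér kernel gives, for every integer $K\ge1$,
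$$\Big|\sum_{|j|<K}\Big(1-\frac{|j|}K\Big)\rho(\xi+2\pi j)\Big|\le2\beta.$$
We can choose $K\gtrsim d(\xi)$ so that $|\rho(\xi+2\pi j)-\rho(\xi)|\le|\rho(\xi)|/2$ for $|j|<K$. The weights sum to $K$, and (19) follows.

Inequality (8) with the constant sequence shows that
$$\sum_{d(\xi)\le L}\big(N_l(\xi)+N^k(\xi)\big)\lesssim\beta\sqrt L\qquad(L\ge1).$$
Where $d\le L$, use the first bound in (18). Where $d>L$, use (16), (18) and (19), summing over dyadic ranges of $d$. The term containing $b_0$ is handled by (15). This gives
$$\sum_\xi r^\flat(\xi)\lesssim\beta\sqrt{L/\bar q}+\beta^2\sqrt{\bar q/L}+\beta^{3/2}.$$
Take $L=\beta\bar q$. ∎

### C. LMI conditions

We return to (1) and (2) in the original variables. Put $\alpha=2\sigma+1/h$. For $N\ge1$, define
$$\upsilon_j=\int_{-h}^0\theta^j\varphi(\theta)\,d\theta,\qquad\upsilon=\mathrm{col}\{\upsilon_0,\dots,\upsilon_{N-1}\},\qquad\tilde x=\mathrm{col}\{x,\upsilon\},$$
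$$W=\Big(\Big[\int_{-h}^0e^{-\alpha\theta}\theta^{i+j}d\theta\Big]_{0\le i,j<N}\Big)^{-1}\otimes Q.$$
Bessel's inequality reads
$$I_\alpha(\zeta):=\int_{-h}^0e^{\alpha\theta}\varphi^*Q\varphi\,d\theta\ \ge\ \upsilon^*W\upsilon,\tag{20}$$
and equality is attained for every prescribed $\upsilon$. The cases $N=1,2$ are the single-integral inequalities of [1]; see [5] for general weights and orders.

With $x_h=x(t-h)$ we have $\dot\upsilon_0=x-x_h$ and $\dot\upsilon_j=-(-h)^jx_h-j\upsilon_{j-1}$ for $j\ge1$. Hence $\dot{\tilde x}=F_0\tilde x+F_1x_h$ for known matrices $F_0,F_1$. Consider the following LMIs in a Hermitian matrix $X$ and scalars $1\le c\le g$:
$$\mathrm{diag}\{P,(1-c)W\}\le X\le\mathrm{diag}\{gP,(g-c)W\},\tag{21}$$
$$\begin{bmatrix}XF_0+F_0^*X+2\sigma X+c\,\mathrm{diag}\{Q,-W/h\}&XF_1\\F_1^*X&-ce^{-\alpha h}Q\end{bmatrix}\le0.\tag{22}$$

**Theorem 3.** If (21) and (22) are feasible, then $\beta\le\gamma\le\sqrt{eg}$. Conversely, suppose all characteristic roots of (1) satisfy $\operatorname{Re}s<-\sigma$. Then (21) and (22) are feasible with $g=120\gamma^2$ for all sufficiently large $N$. They thus certify an overshoot of at most $C_n\beta^{3/2}$ in a standard norm, and at most $C_n\beta^2$ in any norm (2).

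*Proof.* Put $\|\zeta\|_\alpha^2=x^*Px+I_\alpha(\zeta)$, so that $\|\zeta\|_\alpha^2\le\|\zeta\|^2\le e\|\zeta\|_\alpha^2$. By (20) and its sharpness, the LMIs are equivalent to
$$\|\zeta\|_\alpha^2\le V_N\le g\|\zeta\|_\alpha^2,\qquad\dot V_N+2\sigma V_N\le0,\qquad\text{where }V_N=\tilde x^*X\tilde x+cI_\alpha.\tag{23}$$
Here the derivative is a bounded form in $(\zeta,x_h)$, and smooth states give a dense set of such pairs. The first assertion follows.

For the converse, $T$ is exponentially stable. Add a small multiple of $\int_0^\infty\|T(t)\zeta\|^2dt$ to a nearly optimal form in (4). This gives $V$ and $\eta>0$ with
$$\|\zeta\|^2\le V\le2\gamma^2\|\zeta\|^2,\qquad\dot V+2\sigma V\le-\eta\|\zeta\|^2.$$
Let $j$ be a smooth probability density supported in $(0,\epsilon)$, and put $\Theta=\int j(t)T(t)\,dt$. This operator commutes with $T$, so $\Theta\zeta$ and $\zeta'=\zeta-\Theta\zeta$ evolve as states of solutions. By (1), the $\mathbb C^n$-component $x'$ of $\zeta'$ is $o(1)\|\zeta\|$ as $\epsilon\to0$.

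Define $\tilde V(\zeta)=V(\Theta\zeta)+I_\alpha(\zeta')$. We have $V(\Theta\zeta)\le V(\zeta)$, $\|\zeta'\|\le2\beta\|\zeta\|$ and $\|\zeta\|^2\le2e\tilde V(\zeta)+o(1)\|\zeta\|^2$. Hence, for small $\epsilon$,
$$\tfrac16\|\zeta\|^2\le\tilde V(\zeta)\le6\gamma^2\|\zeta\|^2.$$
Moreover,
$$\dot{\tilde V}+2\sigma\tilde V\le-\eta\|\Theta\zeta\|^2-\frac1hI_\alpha(\zeta')-e^{-\alpha h}(x_h')^*Qx_h'+(x')^*Qx'.$$
Fix a small $\epsilon$. Since $x_h-x_h'$ is a bounded linear function of $\zeta$, the right side is at most $-\eta'(\|\zeta\|^2+|x_h|^2)$ for some $\eta'>0$.

Mollifying the variation-of-constants formula shows that $\Theta$ is an integral operator with smooth kernels. Therefore
$$\tilde V=I_\alpha+x^*K_0x+2\operatorname{Re}x^*\!\int K_1(\theta)\varphi(\theta)\,d\theta+\iint\varphi(\theta)^*K_2(\theta,\tau)\varphi(\tau)\,d\theta\,d\tau,$$
with $K_1,K_2$ smooth. Approximate these kernels in $C^1$ by polynomials, preserving Hermitian symmetry. By integration by parts, both the form and its derivative change arbitrarily little in norm. Seven times the resulting form satisfies (23) with $c=7$ and $g=120\gamma^2$, since $42e<120$. ∎

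## V. Examples

Both examples use the same real system of the form (1), with $n=6$, $A_2=0$ and $\sigma=0$. Any other rate is obtained by replacing $A_0,A_1$ with $A_0-\sigma I,\ e^{-\sigma h}A_1$. The mechanism is dispersion. A pulse is amplified slowly while it spreads out, so its peak stays small, but a quadratic functional cannot benefit from the spreading.

Let $\kappa\ge2$ be an integer, and put $\nu=\kappa^{-2}$ and $\varepsilon=\kappa^{-3}$. For $K\ge1$ and $i=1,2$, consider
$$\begin{aligned}&\dot x_0=-x_0,&&\dot x_1=-x_1+z_1(t-h),\\&\dot p_i=-p_i+v_i,&&\nu\dot z_i=-z_i+2p_i-v_i,\end{aligned}\tag{24}$$
where
$$v_1=(1-\varepsilon)z_1(t-h)+Kx_0,\qquad v_2=(1-\varepsilon)z_2(t-h)+\varepsilon\kappa x_1.$$
Put
$$d=\frac1{1+s},\qquad l=\frac1{1+\nu s},\qquad g=\frac{1-s}{1+s}\,l,\qquad E=e^{-sh},\qquad S=\frac1{1-(1-\varepsilon)gE}.$$
Since $|g|\le1$ for $a\ge0$, the system is exponentially stable for every $h$.

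Let $u_i(t)=z_i(t-h)$, $\psi_i=u_i|_{(0,h)}$ and $f_i=l\,(\nu z_i(0)+2d\,p_i(0))$. Taking transforms gives
$$\begin{aligned}&\hat u_1=S\big[\hat\psi_1+Ef_1+KEgd\,x_0(0)\big],&&\hat x_1=d\,(x_1(0)+\hat u_1),\\&\hat v_1=S\big[(1-\varepsilon)(\hat\psi_1+Ef_1)+Kd\,x_0(0)\big],&&\hat p_i=d\,(p_i(0)+\hat v_i),\\&\hat v_2=S\big[(1-\varepsilon)(\hat\psi_2+Ef_2)+\varepsilon\kappa\hat x_1\big],&&\hat z_i=g\hat v_i+f_i.\end{aligned}\tag{25}$$

*Reduction to pulses.* Expand (25) in powers of $E$, and call the inverse transform of the coefficient of $E^k$ the $k$th pulse. For fixed $\kappa,K$, the kernels producing the pulses from the initial data do not depend on $h$. Their $L^1$ and $L^\infty$ norms are $O((k+1)^2(1-\varepsilon)^k)$; for $L^1$, use $\|f\|_1\lesssim\|\hat f\|_2+\|\hat f'\|_2$.

We may therefore keep finitely many kernels and truncate their supports, with an arbitrarily small error in $L^2\cap L^\infty$, uniformly in $h$. For large $h$, a time window of length $h$ then meets at most four delayed pulses. Thus, for large $h$, we have $\beta\lesssim1+B$, where $B$ bounds the $P$-weighted supremum norms and $Q$-weighted $L^2$ norms of all pulses produced by unit initial states.

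*Size of the pulses.* The coefficients of $S$ and $\varepsilon S^2$ have modulus at most one on the imaginary axis. The filters $d$ and $l$ are contractions on $L^2$ and on $L^\infty$. They map $L^2$ to $L^\infty$ with norms at most $1$ and $\kappa$, respectively. Put
$$e_1=\|\psi_1\|_2+|x_1(0)|+|p_1(0)|+|z_1(0)|/\kappa,\qquad e_2=\|\psi_2\|_2+|p_2(0)|+|z_2(0)|/\kappa.$$
For $|x_0(0)|\le1$, the pulses satisfy the following bounds, up to absolute constants.

| Component | $L^2$ norm | Supremum norm |
|---|---|---|
| $x_0,\ x_1,\ p_1$ | $K+e_1$ | $K+e_1$ |
| $z_1$ | $K+e_1$ | $K+\kappa e_1$ |
| $p_2$ | $K\kappa+\kappa e_1+e_2$ | $K+\kappa e_1+e_2$ |
| $z_2$ | $K\kappa+\kappa e_1+e_2$ | $K+\kappa e_1+\kappa e_2$ |

All entries follow directly from (25) and the filter bounds, except the supremum norms of the response to $x_0(0)=1$. We now check these.

For $x_1,p_1,z_1$, the pulses are bounded multiples of $Kg^kd$ or $Kg^kd^2$. The inverse transform of $(g/l)^kd$ is $\pm e^{-t}L_k(2t)$, where $L_k$ is the Laguerre polynomial. By the classical bound $e^{-t}|L_k(2t)|\le1$, these pulses are $\lesssim K$.

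For the other two components, put $c_k=k\varepsilon(1-\varepsilon)^{k-1}\le\min\{1,k\varepsilon\}$. Then
$$\hat p_2=K\kappa\sum_{k\ge1}c_kg^kd^3E^k,\qquad\hat z_2=K\kappa\sum_{k\ge1}c_kg^{k+1}d^2E^k.\tag{26}$$
Uniformly in $t$,
$$\Big|\int_{\mathbb R}\frac{e^{i(\omega t-2k\arctan\omega)}}{(1+i\omega)^2}\,d\omega\Big|\lesssim k^{-1/3}.$$
Indeed, the range $|\omega|\le k^{-1/3}$ is estimated trivially. The phase has second derivative $4k\omega/(1+\omega^2)^2$. By van der Corput's lemma, each dyadic range $|\omega|\approx\rho\ge k^{-1/3}$ contributes $\lesssim(k\rho)^{-1/2}$. So the pulses in (26) are $\lesssim K\kappa c_kk^{-1/3}\le K\kappa\varepsilon^{1/3}=K$, as claimed.

*Lower bound for every quadratic functional.* Let $V$ be a nonincreasing quadratic functional with $V\ge|p_2|^2$. Let $\zeta$ be the state with $x_0(0)=1$ and all other data zero. The solution semigroup is contractive for $V$. By von Neumann's inequality, which follows from the unitary dilation of a contraction semigroup,
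$$\Big|\int_0^\infty p_2(t)w(t)\,dt\Big|\le V(\zeta)^{1/2}\sup_\omega|\hat w(i\omega)|\qquad\big(w\in L^1(0,\infty)\big).$$
Take $k=\kappa^3$ and $\hat w=g^kd^3E^k$, so that the supremum is at most one. By (26) and dominated convergence, the left side tends to
$$\frac{K\kappa c_k}{2\pi}\int_{\mathbb R}|g^kd^3|^2d\omega\qquad\text{as }h\to\infty.$$
Here $c_k\ge1/e$, and $|g|^{2k}\ge e^{-k\nu^2}\ge e^{-1}$ for $|\omega|\le1$. Hence, for all large $h$ and every such $V$,
$$V(\zeta)^{1/2}\gtrsim K\kappa.\tag{27}$$

**Example 1 (the exponent $3/2$ is optimal).** Take $K=\kappa^2$, $P=I$ and $Q=\kappa^{-2}I$. A change of time unit turns this into $P=Q=I$. Unit states have $e_1,e_2\lesssim\kappa$. For large $h$, the table and (27) give
$$\beta\lesssim\kappa^2,\qquad\gamma\gtrsim\kappa^3.$$
Letting $\kappa\to\infty$ shows that Theorem 2 fails with any smaller exponent.

**Example 2 (the exponent $2$ is optimal).** Take $K=\kappa$. Let $P$ be diagonal, with entry $\kappa^{-2}$ for $z_1,z_2$ and $1$ otherwise. Let $Q$ be diagonal, with entry $1$ for $z_1$ and $\kappa^{-2}$ otherwise. Unit states have $e_1\lesssim1$ and $e_2\lesssim\kappa$. For large $h$,
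$$\beta\lesssim\kappa,\qquad\gamma\gtrsim\kappa^2.$$
Thus Theorem 1 is sharp already for retarded systems.

**Remark 3.** The proof of (27) uses only the linear span of the states of one solution, and the history of $x_0$ does not affect that solution. We may take this history to be $\max\{1+\theta,0\}$. So (27) also holds for quadratic functionals that are continuous on $W^{1,2}$. This includes functionals with multiple integrals of $\dot x$, such as those in [1].

## VI. Conclusion

For linear systems with one constant delay length, quadratic LKFs recover the overshoot up to a power and a factor depending only on the dimension. The optimal power is $3/2$ for retarded systems in the standard weighted $L^2$ norm, and $2$ for general weights and coupled systems, compared with $1$ without delay. For retarded systems below the critical rate, weighted integral inequalities of high enough order achieve these powers. The dimensional constants and the required LMI order come from compactness and approximation arguments and have not been computed. Incommensurate and time-varying delays are not covered.
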